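# A SHORT CONVERGENCE PROOF FOR THREE RELAXED CQ-ALGORITHMS WITH BOUNDED SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the three self-adaptive relaxed CQ-algorithms of Cao, Peng, Shi and Chen, in their product-space form, converge strongly to the minimum-norm solution of a consistent split equality problem. We assume that the regularization parameters vanish, that their (weighted) sum diverges, that the stepsize factors stay in a compact subinterval of $(0,2)$, and, as the original proof does, that the subgradients are bounded. One inequality treats all three algorithms. The proof needs no preliminary bound on the iterates, no variational inequality for the limit, and no auxiliary lemma on real sequences. An example in $\ell^2$ shows that the subgradient assumption cannot be omitted for the first algorithm.

**Keywords.** Minimum-norm solution; Relaxed CQ-algorithm; Self-adaptive stepsize; Split equality problem; Strong convergence.

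**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. Introduction

Let $H_1$, $H_2$, and $H_3$ be real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. Given bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, the Split Equality Problem (SEP) of Moudafi [1] is to

$$\text{find } x\in C \text{ and } y\in Q \text{ with } Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Put $H=H_1\times H_2$, $S=C\times Q$, and $G=[A,-B]$. The solution set is then $\Gamma=\{w\in S:Gw=0\}$.

The CQ-algorithm for (1.1) combines a gradient step for $\frac12\|Gw\|^2$ with a projection onto $S$. Following Yang [3], Moudafi [4] replaced the constraint sets by half-spaces. López et al. [5] and Dong, He and Zhao [6] avoided operator norms by using stepsizes of Polyak's type [7]. In 2014, Shi, Chen and Wu [8] obtained strong convergence with the regularized iteration

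$$w_{n+1}=P_S\{(1-\alpha_n)[I-\gamma G^*G]w_n\}.$$

For the split feasibility problem, Yu and Wang [9] and Ling, Tong and Shi [10] projected onto the intersection of two consecutive half-spaces.

In 2024, Cao, Peng, Shi and Chen [11] combined these devices in three algorithms for (1.1). Their Theorems 3.1, 4.1, and 5.1 assert strong convergence to $w^*=P_\Gamma(0)$. Each proof bounds the iterates, derives two recursive inequalities, and applies a lemma of He and Yang [12] together with the variational inequality for $w^*$. Other proofs for iterations of this kind use the subsequence technique of Maingé [13]; see, e.g., [14].

A shorter known approach keeps the residuals in a single recursion and compares them with $\alpha_n$; see Yao, Postolache and Liou [15] and Wang and Xu [16]. The most concise version known to us is that of Sulaver [17, Lemmas 2.1 and 2.2, Theorem 3.1], written for a viscosity iteration. It still bounds the iterates by induction, and then controls an inner-product term through a scalar lemma and the variational inequality for the limit.

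We borrow the comparison with $\alpha_n$ and remove these other steps. The point is to keep the last term of the identity

$$\|(1-\alpha)e-w^*\|^2=(1-\alpha)\|e-w^*\|^2+\alpha\|w^*\|^2-\alpha(1-\alpha)\|e\|^2,$$

which is discarded in [11, (3.1)]. With this term, the desired contraction estimate can fail only at points that are almost feasible and have norm smaller than $\|w^*\|$ by a fixed amount. Such points are automatically bounded, and a weak cluster point of them would be a solution of smaller norm than $w^*$. This use of norms is familiar from Tikhonov regularization; see Cominetti, Peypouquet and Sorin [18], May [19], and Attouch and László [20]. Our contribution is to combine the two ideas in one step, with no regularization path.

We prove the three theorems under (A1)–(A4) of Section 3, with fewer conditions on $\{\alpha_n\}$ and $\{\beta_n\}$ in the first two. Two points about their statements need care.

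- Condition (A4), on bounded subgradients, is absent from the list of assumptions in [11], but all three proofs there invoke it. Theorem 3.1 is false without it (Example 6.1).
- Each algorithm in [11] is followed by a coordinate version with a different stepsize. The proofs there and our theorems concern the product-space iterations. The coordinate versions can diverge (Example 6.2), and Remark 5.1 gives a range in which the first two converge.

Section 2 contains the main argument. Sections 3, 4, and 5 apply it to the three algorithms. Section 6 gives the examples, which are not used in the proofs, and Section 7 concludes.

## 2. Preliminaries

We write:

- $\to$ and $\rightharpoonup$ for strong and weak convergence;
- $P_M$ for the metric projection onto a nonempty closed convex set $M\subset H$, and $\operatorname{dist}(x,M)=\|x-P_Mx\|$;
- $\partial s$ for the subdifferential of a convex function $s$.

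A quotient with zero denominator is taken to be $0$.

Recall that, for $x,y\in H$ and $\alpha\in[0,1]$,

$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

For $z\in M$, one has the two equivalent inequalities

$$\|P_Mx-z\|^2\le\|x-z\|^2-\|x-P_Mx\|^2,\qquad \|x-P_Mx\|^2\le\langle x-P_Mx,x-z\rangle. \tag{2.2}$$

Bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous. These facts can be found in [21].

**Lemma 2.1.** *Let $\Gamma\subset H$ be nonempty, closed, and convex, and let $w^*=P_\Gamma(0)$. Let $\alpha_n\in(0,1)$, $\beta_n\in(0,1]$, and $\rho_n\in(0,2)$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n\beta_n=\infty$, and $\mu:=\inf_n\rho_n(2-\rho_n)>0$. Suppose that*

$$w_{n+1}=(1-\beta_n)w_n+\beta_nP_{K_n}\{(1-\alpha_n)(w_n-\gamma_ng_n)\},\qquad \gamma_n=\frac{\rho_nf_n}{\|g_n\|^2},$$

*where $K_n$ is a closed convex set containing $w^*$, $g_n\in H$, $f_n\ge0$, and:*

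(a) *$f_n\le\langle g_n,w_n-w^*\rangle$ and $\|g_n\|^2\le Lf_n$ for some constant $L$;*

(b) *if $w_{n_i}\rightharpoonup\bar w$, $f_{n_i}\to0$, and $\operatorname{dist}(w_{n_i},K_{n_i})\to0$, then $\bar w\in\Gamma$.*

*Then $w_n\to w^*$.*

*Proof.* Put

$$h_n=\|w_n-w^*\|^2,\quad t_n=\frac{f_n}{\|g_n\|},\quad e_n=w_n-\gamma_ng_n,\quad d_n=(1-\alpha_n)e_n,\quad v_n=P_{K_n}d_n.$$

**Step 1.** By (a), we have $f_n\le Lt_n^2$ and

$$\|e_n-w^*\|^2\le h_n-2\gamma_nf_n+\gamma_n^2\|g_n\|^2\le h_n-\mu t_n^2.$$

Using (2.2), then (2.1), and then $(1-\alpha_n)\|e_n\|^2\ge\|d_n\|^2$, we obtain

$$\begin{aligned}
\|v_n-w^*\|^2&\le(1-\alpha_n)\|e_n-w^*\|^2+\alpha_n\|w^*\|^2-\alpha_n(1-\alpha_n)\|e_n\|^2-\|d_n-v_n\|^2\\
&\le(1-\alpha_n)h_n+\alpha_n\|w^*\|^2-E_n,
\end{aligned}\tag{2.3}$$

where

$$E_n=\alpha_n\|d_n\|^2+(1-\alpha_n)\mu t_n^2+\|d_n-v_n\|^2.$$

**Step 2.** Fix $\varepsilon>0$. We claim that $E_n\ge\alpha_n(\|w^*\|^2-\varepsilon)$ for all large $n$. Otherwise, along a subsequence, each of the three terms of $E_n$ is less than $\alpha_n(\|w^*\|^2-\varepsilon)$, so that

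$$\|d_n\|^2<\|w^*\|^2-\varepsilon,\qquad t_n\to0,\qquad d_n-v_n\to0.$$

Pass to a further subsequence with $d_n\rightharpoonup\bar w$. Then $\|\bar w\|<\|w^*\|$. Along this subsequence, $\|w_n-d_n\|\le2t_n+\frac{\alpha_n}{1-\alpha_n}\|d_n\|\to0$. Hence $w_n\rightharpoonup\bar w$ and $\operatorname{dist}(w_n,K_n)\le\|w_n-v_n\|\to0$, while $f_n\le Lt_n^2\to0$. Now (b) gives $\bar w\in\Gamma$, contrary to the minimality of $\|w^*\|$.

**Step 3.** By convexity, (2.3), and Step 2, there is $N$ such that, for $n\ge N$,

$$h_{n+1}\le(1-\beta_n)h_n+\beta_n\|v_n-w^*\|^2\le(1-\alpha_n\beta_n)h_n+\alpha_n\beta_n\varepsilon.$$

Thus $h_{n+1}-\varepsilon\le(h_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k\beta_k)\to0$. Since $\varepsilon$ is arbitrary, $h_n\to0$. □

Step 3 is the usual telescoping argument behind Xu's lemma [22]. Clearly, the conditions on the parameters are needed only for large $n$.

## 3. The First Algorithm

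Let $S=\{w\in H:s(w)\le0\}$. At the iterate $w_n$, choose $\eta_n\in\partial s(w_n)$ and set

$$S_n=\{w\in H:s(w_n)\le\langle\eta_n,w_n-w\rangle\},\qquad S_n^2=S_n\cap S_{n-1}.$$

The subgradient inequality gives $S\subset S_n^2\subset S_n$. We make the following assumptions.

**(A1)** The closed convex set $\Gamma=\{w\in S:Gw=0\}$ is nonempty. We write $w^*=P_\Gamma(0)$.

**(A2)** The function $s:H\to\mathbb R$ is convex, subdifferentiable, and weakly lower semicontinuous.

**(A3)** $\rho_n\in(0,2)$ and $\inf_n\rho_n(2-\rho_n)>0$.

**(A4)** $\{\eta_{n_i}\}$ is bounded whenever the subsequence $\{w_{n_i}\}$ is bounded.

Condition (A4) holds if $\{\eta_n\}$ is bounded. It also holds if $\partial s$ is bounded on bounded sets, which is automatic in finite dimensions. Since the theorems concern infinite sequences, we omit the stopping tests of [11].

**Algorithm 1.** Choose $w_0,w_1\in H$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. For $n\ge1$, set

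$$w_{n+1}=P_{S_n^2}\{(1-\alpha_n)[I-\gamma_nG^*G]w_n\},\qquad \gamma_n=\frac{\rho_n\|Gw_n\|^2}{\|G^*Gw_n\|^2}.$$

The next lemma is the standard observation behind relaxed projections (cf. [3]). It applies to any sequence $\{w_n\}$.

**Lemma 3.1.** *Assume* (A2) *and* (A4). *If $w_{n_i}\rightharpoonup\bar w$, $Gw_{n_i}\to0$, and $\operatorname{dist}(w_{n_i},S_{n_i}^2)\to0$, then $\bar w\in\Gamma$.*

*Proof.* Since $P_{S_n^2}w_n\in S_n$, we have $s(w_n)\le\|\eta_n\|\operatorname{dist}(w_n,S_n^2)$. Weakly convergent sequences are bounded, so (A4) and (A2) give $s(\bar w)\le\liminf_i s(w_{n_i})\le0$. Also $Gw_{n_i}\rightharpoonup G\bar w$, whence $G\bar w=0$. □

**Theorem 3.1.** *Under* (A1)–(A4), *the iterates of Algorithm 1 converge strongly to $P_\Gamma(0)$.*

*Proof.* In Lemma 2.1, take $\beta_n=1$, $K_n=S_n^2$, $g_n=G^*Gw_n$, and $f_n=\|Gw_n\|^2$. Since $Gw^*=0$, we have $\langle g_n,w_n-w^*\rangle=f_n$. Also $\|g_n\|^2\le\|G\|^2f_n$. Thus (a) holds, and (b) is Lemma 3.1. □

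## 4. The Second Algorithm

**Algorithm 2.** Choose $w_0,w_1\in H$, $\{\alpha_n\}\subset(0,1)$, and $\{\beta_n\}\subset(0,1]$ with $\alpha_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$. With $\gamma_n$ as in Algorithm 1, set

$$w_{n+1}=(1-\beta_n)w_n+\beta_nP_{S_n^2}\{(1-\alpha_n)[I-\gamma_nG^*G]w_n\}.$$

This covers the requirements $\sum_n\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$ of [11]. The conditions imposed there on $|\alpha_{n+1}-\alpha_n|$ are not needed for either algorithm.

**Theorem 4.1.** *Under* (A1)–(A4), *the iterates of Algorithm 2 converge strongly to $P_\Gamma(0)$.*

*Proof.* Apply Lemma 2.1 with $K_n$, $g_n$, and $f_n$ as in the proof of Theorem 3.1. The verification of (a) and (b) there did not involve $\beta_n$. □

## 5. The Third Algorithm

**Algorithm 3.** Choose $w_0,w_1\in H$ and $\{\alpha_n\}$ as in Algorithm 1. For $n\ge1$, put $u_n=w_n-P_{S_n^2}w_n$ and set

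$$w_{n+1}=(1-\alpha_n)[w_n-\gamma_n(u_n+G^*Gw_n)],\qquad \gamma_n=\frac{\rho_n(\|u_n\|^2+\|Gw_n\|^2)}{\|u_n+G^*Gw_n\|^2}.$$

**Theorem 5.1.** *Under* (A1)–(A4), *the iterates of Algorithm 3 converge strongly to $P_\Gamma(0)$.*

*Proof.* In Lemma 2.1, take $\beta_n=1$, $K_n=H$, $g_n=u_n+G^*Gw_n$, and $f_n=\|u_n\|^2+\|Gw_n\|^2$. By (2.2) and $Gw^*=0$, we have $\langle g_n,w_n-w^*\rangle\ge f_n$. The Cauchy–Schwarz inequality gives $\|g_n\|^2\le(1+\|G\|^2)f_n$. Thus (a) holds. Since $\|u_n\|=\operatorname{dist}(w_n,S_n^2)$, Lemma 3.1 gives (b). □

**Remark 5.1.** The proofs use only that $S_n^2$ is closed and convex with $S\subset S_n^2\subset S_n$. Let $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ satisfy the analogues of (A2) and (A4), and define $C_n^2$ and $Q_n^2$ in the same way as $S_n^2$. Then all three theorems hold with $C_n^2\times Q_n^2$ in place of $S_n^2$. To see this, take $s(x,y)=\max\{c(x),q(y)\}$, and let $\eta_n$ come from a function attaining the maximum.

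The coordinate versions of Algorithms 1 and 2 in [11] use these product sets and the stepsize

$$\gamma_n=\frac{\rho_n\|Gw_n\|^2}{\max\{\|A^*Gw_n\|^2,\|B^*Gw_n\|^2\}}. \tag{5.1}$$

This is the stepsize of Algorithm 1 with $\rho_n$ replaced by a number in $[\rho_n,2\rho_n]$. Hence Theorems 3.1 and 4.1 also cover these versions when $0<\inf_n\rho_n\le\sup_n\rho_n<1$.

## 6. Examples

In both examples, $\alpha_n=1/(n+1)$.

**Example 6.1** (Theorem 3.1 fails without (A4))**.** Let $H_1=\ell^2$, with coordinates $x(0),x(1),\dots$. Let $H_2=H_3=Q=\mathbb R$, $A=0$, $B=I$, and $s(x,y)=c(x)$, where

$$c(x)=\sup_{k\ge1}\max\{1-x(0)-x(k),\ (8x(k))^{2k}\}.$$

This function is finite, convex, and lower semicontinuous. It is therefore continuous and subdifferentiable [21], and (A2) holds. The set $\Gamma$ consists of the points $(x,0)$ with $x(0)\ge1$ and $x(k)=0$ for all $k\ge1$.

Take $\rho_n=1/2$ and $y_0=y_1=1$. Writing $S_n=C_n\times\mathbb R$, Algorithm 1 becomes

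$$x_{n+1}=P_{C_n\cap C_{n-1}}\{(1-\alpha_n)x_n\},\qquad y_{n+1}=\tfrac12(1-\alpha_n)y_n\ne0.$$

The iterates $x_n$ will be nonnegative and finitely supported, with $x_n(0)<1$. As the subgradient we select the gradient of a term attaining the supremum, as follows.

- *Type I: $c(x_n)=1-x_n(0)$.* Choose $k\ge2(n+2)$ outside the supports of $x_{n-1}$ and $x_n$. Then $C_n=\{x:x(0)+x(k)\ge1\}$.
- *Type II: otherwise.* Here $c(x_n)=(8x_n(j))^{2j}>0$ for some $j\ge1$. Then $C_n=\{x:x(j)\le(1-\frac1{2j})x_n(j)\}$.

Let $x_1=0$, and let the only nonzero coordinate of $x_0$ be $x_0(1)=1/4$. Then the following statement holds for $n=1$:

$$n\text{ has type I},\quad n-1\text{ has type II},\quad x_n\in C_{n-1},\quad x_n(0)\le\tfrac12. \tag{6.1}$$

Assume (6.1) for some $n$, and let $k$ be the coordinate chosen at that index. Since $c(x_n)\le1$, we have $x_n(j)\le1/8$ for all $j\ge1$. The projection of $(1-\alpha_n)x_n$ onto $C_n$ already lies in $C_{n-1}$. Therefore

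$$(x_{n+1}(0),x_{n+1}(k))=(1-u,u),\qquad u=\tfrac12\bigl(1-(1-\alpha_n)x_n(0)\bigr)\in[\tfrac14,\tfrac12].$$

The other coordinates only shrink. So, as long as coordinate $k$ exceeds $1/8$, the subsequent indices have type II with $j=k$.

Put $u'=(1-\frac1{2k})u\in[\frac15,\frac12]$. In the plane of coordinates $0$ and $k$, the set $C_{n+1}\cap C_n$ is the wedge with vertex $(1-u',u')$ and edge directions $(1,0)$ and $(1,-1)$. The vector $(1-\alpha_{n+1})(1-u,u)-(1-u',u')$ has negative inner product with both directions. Hence

$$(x_{n+2}(0),x_{n+2}(k))=(1-u',u').$$

In particular, $x_{n+2}(0)\le4/5$ and $x_{n+2}(0)\le4x_{n+2}(k)$.

For $n+2\le m<4(n+2)$, we have $\alpha_m\ge1/(2k)$. Thus $(1-\alpha_m)x_m\in C_m\cap C_{m-1}$ as long as $x_m(k)>1/8$. It follows that $x_m=\frac{n+2}{m}x_{n+2}$ up to the first $m\ge n+2$ with $x_m(k)\le1/8$, and this $m$ is at most $4(n+2)$. At that index, $x_m(0)\le1/2$.

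From then until the next index of type I, each step only shrinks the coordinates and truncates them at nonnegative upper bounds. So that index, if it exists, again satisfies (6.1). By induction, $x_n(0)\le4/5$ for every $n$. Although (A1)–(A3) hold, $\{w_n\}$ has no weak cluster point in $\Gamma$.

**Example 6.2** (The coordinate stepsizes can diverge under (A3))**.** Let $H_1=H_2=H_3=\mathbb R$, $A=B=I$, and $c=q\equiv-1$, so that all projections are the identity. Take $\rho_n=3/2$ and $x_1\ne y_1$. Formula (5.1) gives $\gamma_n=3/2$. So does the coordinate stepsize of the third algorithm in [11], which reduces to $\rho_n$ when the projections are the identity. The first and third coordinate iterations therefore satisfy

$$x_{n+1}-y_{n+1}=-2(1-\alpha_n)(x_n-y_n).$$

For the second, with $\beta_n=9/10$, the factor is $\frac1{10}-\frac95(1-\alpha_n)$, which is never zero and tends to $-\frac{17}{10}$. In each case, $|x_n-y_n|\to\infty$.

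## 7. Conclusion

Under (A1)–(A4) and the stated parameter conditions, the strong convergence of all three product-space algorithms follows from inequality (2.3) and one weak compactness argument. The only property of the limit that enters is that it is a solution of least norm. The examples show that (A4) cannot be dropped from Theorem 3.1, and that the coordinate stepsizes cannot replace the product-space ones over the whole range (A3).

## References

[1] A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809–818.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261–1266.

[4] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013), 117–121.

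[5] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[6] Q.L. Dong, S. He, J. Zhao, Solving the split equality problem without prior knowledge of operator norms, Optimization 64 (2015), 1887–1906.

[7] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969), 14–29.

[8] L.Y. Shi, R. Chen, Y. Wu, Strong convergence of iterative algorithms for the split equality problem, J. Inequal. Appl. 2014 (2014), 478.

[9] H. Yu, F. Wang, A new relaxed method for the split feasibility problem in Hilbert spaces, Optimization, DOI: 10.1080/02331934.2022.2158036.

[10] T. Ling, X. Tong, L. Shi, Modified relaxed CQ methods for the split feasibility problems in Hilbert spaces with applications, J. Appl. Math. Comput. 69 (2023), 3067–3094.

[11] Y. Cao, Y. Peng, L. Shi, Y. Chen, Modified relaxed CQ-algorithms for a split equality problem in Hilbert spaces, J. Appl. Numer. Optim. 6 (2024), 135–151.

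[12] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013), 942315.

[13] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[14] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, J. Nonlinear Anal. Optim. 3 (2012), 67–77.

[15] Y. Yao, M. Postolache, Y.C. Liou, Strong convergence of a self-adaptive method for the split feasibility problem, Fixed Point Theory Appl. 2013 (2013), 201.

[16] F. Wang, H.K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theor. Meth. Appl. 11 (2018), 770–781.

[17] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

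[18] R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008), 3753–3763.

[19] R. May, On the strong convergence of the gradient projection algorithm with Tikhonov regularizing term, arXiv:1910.07873 (2019).

[20] H. Attouch, S. László, Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution, arXiv:2104.11987 (2021).

[21] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[22] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.
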